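# Truthful Reverse Auctions for Linear Contextual Bandits with Nearly Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user routes $T$ queries with $d$-dimensional contexts among $M$ language-model providers. Each provider has a private cost and an unknown linear quality function. Patra, Damle, Padala and Gujar proposed a reverse auction for this problem with regret $\tilde O(M^2\sqrt{dT})$. We give a polynomial-time auction with regret $\tilde O(\sqrt{MdT})$. Up to logarithmic factors, this rate is optimal even when costs are public. The auction is truthful in expectation over its own randomness for every sequence of contexts and rewards, and a truthful provider never loses money. The bound includes the loss from resampling bids. It also bounds the user's loss in expected utility against the optimal auction that knows all qualities. The main ingredient is a monotone allocation rule that interpolates at random between two learners, each of which sees only a noisy copy of the bids.

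## 1 Introduction

Providers of large language models (LLMs) differ in cost and in the queries they answer well. A user with many queries has to learn whom to ask, and has to pay enough that providers report their costs honestly. Patra et al. [1] model this as a reverse auction over a linear contextual multi-armed bandit (MAB). Their main result states that a truthful mechanism achieves regret $\tilde O(M^2\sqrt{dT})$.

**Our Goal.** With public costs, the optimal regret is $\tilde\Theta(\sqrt{MdT})$. We ask how much of the remaining factor $M^{3/2}$ is forced by truthfulness. We show that truthfulness costs at most a polylogarithmic factor.

**Challenges.** Truthfulness requires a *monotone* allocation: a provider that raises its bid must not receive more queries. Two things stand in the way.

The first concerns estimation. The bids decide on which contexts a provider is worth sampling. They therefore affect the data, and through the data all later decisions. For this reason the elimination rule of [1] is not ex-post monotone (Proposition 1).

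The second concerns exploration. A round-robin schedule ignores the bids, but it can delay a needed sample by $M$ rounds. Sampling on demand avoids the delay, but then the samples are themselves allocations that a provider may gain by misreporting.

**Our Approach.** We refine the estimates in stages. Each stage has two learners, which choose their samples using independent noisy copies of the bids. Their estimates are mixed with a random weight. The effect of a bid on the data can then be bounded by the effect of a small change in this weight, which is weaker than the direct effect of the bid.

To allow sampling on demand, we also give competitive providers a small extra allocation, called *credit*, whose total responds to their own bids. A learner may sample a provider that is not the favourite only after that provider has received enough credit to offset the samples.

**Our Contributions.** **First,** we give an allocation rule, TwinUCB, that is ex-post monotone on every prefix of the horizon (Theorem 2). **Second,** for every fixed context sequence, its regret is $O(\sqrt{MdT}\,\ln^{11}(MT/\kappa))$ with probability $1-\kappa$ (Theorem 3). A standard argument gives a lower bound of $\Omega(\sqrt{MdT})$ for $T\ge Md^2$ (Proposition 2). **Last,** we obtain an exactly truthful auction whose expected utility is within $\tilde O(\sqrt{MdT})$ of the full-information optimum (Corollary 1).

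The improvement is in the polynomial dependence on $M$. Our constants and logarithmic factor are larger than those stated in [1].

## 2 Related Work

**Multi-Armed Bandits.** We keep the data of different stages separate so that rewards remain conditionally independent. This device is due to Auer [9], and our confidence bounds follow its use in SupLinUCB by Chu et al. [10]. The lower bound follows Auer et al. [11].

**Reverse Auctions and LLMs.** Our model is that of [1], whose benchmark is the procurement form of Myerson's auction [8]. Chen, Feng and Zhao [4] study welfare with $g$ discrete contexts. They obtain exact truthfulness with regret $\tilde O((Mg)^{1/3}T^{2/3})$ and, under a margin condition, approximate truthfulness with regret $\tilde O(\sqrt{MgT})$. They also point out two gaps in the monotonicity proof of [1]. Rontogiannis et al. [15] consider providers who must learn their own costs.

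**MABs and Mechanism Design.** Deterministic truthful pay-per-click mechanisms have regret $\Omega(T^{2/3})$ [6, 7]. Babaioff, Kleinberg and Slivkins [5] avoid this barrier by resampling bids, which reduces truthfulness to monotonicity. We use their resampling procedure and their idea of learning only in designated rounds. For linear contexts, Abhishek, Jain and Gujar [2] state a bound of $\tilde O(M^2\sqrt{dT})$ for forward auctions, the same rate as in [1].

Hu and Simchi-Levi [3] give a nearly optimal ex-post monotone rule for adversarial bandits without contexts. Like ours, their proof shows that the direct effect of a bid outweighs its effect on learning. They list the quadratic bound for linear bandits and leave optimal monotone algorithms for that model open. We answer the procurement version of this question up to logarithmic factors. In that version the allocation counts selections, whereas theirs counts clicks.

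**Stability and Incentives.** We perturb the bids with Laplace noise, as in differential privacy [12]. Nissim, Smorodinsky and Tennenholtz [13] obtain exact truthfulness by mixing a private mechanism with a strictly truthful one, and Huh and Kandasamy [14] use this idea online. Our credit is a local form of it, confined to providers and contexts where the extra allocation is cheap.

## 3 Preliminaries

### 3.1 Model

**Setup.** There are $M\ge2$ providers and $T\ge2$ rounds. In round $t$ the user sees a context $x_t\in\mathbb R^d$, selects a provider $I_t$, and observes only the reward $r_{I_t,t}$. We assume $\|x_t\|_2\le1$ and $r_{j,t}\in[-1,1]$. A *table* is a fixed choice of all contexts $x_t$ and all rewards $r_{j,t}$.

**Costs and Bids.** Provider $i$ has a private cost $c_i\in[\underline c_i,\overline c_i]$ per query and submits one bid $b_i$ in this interval before round 1. As in the analysis of [1], the cost is the same for all queries. A provider's utility is its payment minus its incurred cost. The user's utility is her reward minus her payments.

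**Definition 1.** A mechanism is *ex-post incentive compatible* (EPIC) if, for every table, every $b_{-i}$ and every $T_0\le T$, the bid $b_i=c_i$ maximizes provider $i$'s expected total utility in the first $T_0$ rounds. The expectation is over the mechanism's randomness only. The mechanism is *ex-post individually rational* (EPIR) if a truthful provider has nonnegative utility in every round of every execution.

### 3.2 Optimal Reverse Auction

Costs are independent, with distribution functions $F_i$ and positive densities $f_i$. We assume that the virtual cost $\Psi_i(c)=c+F_i(c)/f_i(c)$ is strictly increasing and bounded, and we choose the monetary unit so that it lies in $[0,1]$.

Let $v_{j,t}$ be the mean reward of provider $j$ in round $t$. By Myerson's theorem [8], a user who knows these means and uses a Bayesian incentive compatible, individually rational mechanism has maximum expected utility
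$$\mathrm{OPT}=\mathbb E_c\sum_{t=1}^T\max_j\big(v_{j,t}-\Psi_j(c_j)\big).$$
If queries may be left unanswered, we add a dummy provider with zero reward and zero virtual cost, which neither bids nor is paid.

### 3.3 Stochastic and Unknown Rewards

For the regret bounds, the contexts are arbitrary but fixed in advance. Rewards are independent across rounds, with means $v_{j,t}=\theta_j^\top x_t$ for unknown vectors with $\|\theta_j\|_2\le1$. For virtual costs $\psi\in[0,1]^M$, define
$$\Delta_{j,t}=\max_l\,(v_{l,t}-\psi_l)-(v_{j,t}-\psi_j)\in[0,3],\qquad R_T(\psi)=\sum_{t=1}^T\Delta_{I_t,t}.$$
The incentive guarantees use none of these stochastic assumptions.

## 4 Our Approach

We first define monotonicity, then present the allocation rule, and finally add payments.

### 4.1 Ex-Post Monotonicity

Fix a table. Let $\mathcal A_i(\psi,T_0)$ be the expected number of times that a rule with input $\psi$ selects $i$ in the first $T_0$ rounds.

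**Definition 2.** The rule is *ex-post monotone* if $\mathcal A_i(\psi,T_0)$ is nonincreasing in $\psi_i$ for every table, $i$, $\psi_{-i}$ and $T_0$.

The following example shows that the gaps noticed in [4] cannot be closed without changing the algorithm. It is not used later.

**Proposition 1.** REV-SupLinUCB-S-OPT [1, Algorithm 2] is not ex-post monotone.

*Proof.* Take $M=2$, $d=1$, contexts $\pm1$, and large $T$. At stage $s$, that algorithm samples the active providers in their round-robin turns until each has $m_s=\Theta(4^s\ln T)$ samples. On subsequent queries it eliminates a provider whose stage-$s$ estimated virtual surplus trails by more than $2^{2-s}$.

Provider 2 always has reward $0$. The rest of the table is as follows.

| Rounds | Context | Reward of provider 1 |
|---|---|---|
| first $2(m_1+m_2+m_3)$ | $1$ | $1/4$ |
| next $2m_4$ | $-1$ | $1$ |
| all remaining | $1$ | $1$ |

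Compare $\psi_1-\psi_2=0$ with $\psi_1-\psi_2=3/8$. In both cases the first block fills stages 1 to 3, with $\hat\theta_1=1/4-o(1)$.

At the lower bid, the second block fills stage 4 with $\hat\theta_1=-1+o(1)$. Provider 1 is then eliminated throughout the last block.

At the higher bid, stage 3 eliminates provider 1 during the second block, because $5/8-o(1)>1/2$. Its stage-4 samples therefore come from the last block and give $\hat\theta_1=1-o(1)$. After that, stage 4 always eliminates provider 2. Raising the bid thus raises provider 1's allocation from $O(\ln T)$ to $T-O(\ln T)$. ∎

### 4.2 TwinUCB: A Monotone MAB Algorithm

**Parameters.** Fix $\kappa\in(0,1)$ and set
$$L=100\ln(MT/\kappa),\quad \eta=1/L,\quad \gamma=\eta/100,\quad \nu=(10L)^{-5},\quad \epsilon_*=L^2\sqrt{Md/T}.$$
Stage $s\ge1$ uses the following quantities.

| Symbol | Value | Role |
|---|---|---|
| $\epsilon_s$ | $2L^{-2(s-1)}$ | accuracy on entering the stage |
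| $W_s$ | $5L^3\epsilon_s$ | scale of the mixing variable |
| $H_s$ | $LW_s$ | scale of the noise |
| $\tau_s$ | $20L^2H_s=100L^6\epsilon_s$ | softmax temperature |
| $n_s$ | $\lceil dL^2/(\nu\rho_s\epsilon_{s+1}^2)\rceil$ | cap on requests per provider |

The last stage $S$ is the least $s$ with $\epsilon_s\le\epsilon_*$. The stage probabilities are
$$\rho_0=\frac1{4T},\qquad \rho_s=\frac{\epsilon_*}{2\epsilon_s}\quad(1\le s<S),\qquad \rho_S=1-\sum_{s=0}^{S-1}\rho_s\ge\frac13 .$$
Minimality of $S$ gives $\epsilon_S\ge T^{-1/2}$. Hence, for $1\le s\le S$,
$$S\le\ln(MT)\le L/100,\qquad 1/H_s\le T,\qquad LH_{s+1}=W_s,\qquad \rho_s\epsilon_s\le\epsilon_*. \tag{1}$$

**States and References.** Before round 1, draw independent variables $\xi_s$, uniform on $[0,3W_s]$. The *state* of stage $s$ is
$$z_s=(\psi,\xi_1,\dots,\xi_{s-1})\in\mathbb R^{M+s-1}.$$
The stage has two learners, $(s,1)$ and $(s,2)$. Learner $(s,a)$ receives the *reference* $y_s^a=z_s+\zeta_s^a$. All noise coordinates are independent, and those of stage $s$ have density $e^{-|u|/H_s}/(2H_s)$.

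A reference is *close* if $\|\zeta_s^a\|_\infty\le LH_s$. The probability that some reference is not close is at most
$$\delta:=2S(M+S)e^{-L}\le\kappa(MT)^{-97}. \tag{2}$$

**Estimates.** Each learner stores its own samples. If learner $(s,a)$ has stored the rounds $\Gamma$ for provider $j$ before round $t$, it computes
$$A=I_d+\sum_{t'\in\Gamma}x_{t'}x_{t'}^\top,\qquad \hat v^{s,a}_{j,t}=x_t^\top A^{-1}\sum_{t'\in\Gamma}r_{j,t'}x_{t'},\qquad w^{s,a}_{j,t}=2\sqrt{L\,x_t^\top A^{-1}x_t}.$$

**Scores.** Define the mixing weights
$$\lambda_s^1(\xi)=\min\{1,\max\{0,\xi/W_s-1\}\},\qquad \lambda_s^2(\xi)=1-\lambda_s^1(\xi).$$
The following definitions apply to *any* real vector $z$, whose coordinates we again call $(\psi,\xi_1,\xi_2,\dots)$. In particular, they apply both to states and to references. Put $U^1_{j,t}(z)=1$ and
$$U^{s+1}_{j,t}(z)=\sum_{a=1}^2\lambda^a_s(\xi_s)\,\min\Big\{U^s_{j,t}(z),\ \max\big\{\hat v^{s,a}_{j,t}+w^{s,a}_{j,t},\ U^s_{j,t}(z)-\epsilon_s\big\}\Big\}. \tag{3}$$
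Thus stage $s$ lowers an upper estimate of $v_{j,t}$ by at most $\epsilon_s$. The stage-$s$ scores are
$$\sigma^s_{j,t}(z)=\big(U^s_{j,t}(z)-\psi_j\big)/\tau_s .$$

**Softmax and Credit.** Fix a stage and a point $z$, and suppress both in the notation. Let
$$\pi_{j,t}=\frac{e^{\sigma_{j,t}}}{\sum_l e^{\sigma_{l,t}}},\qquad g_t=1-\sum_j\pi_{j,t}^2=\sum_{j\ne l}\pi_{j,t}\pi_{l,t}.$$
The number $g_t$ measures how contested the round is. Starting from $C_{j,0}=0$, define the credit $q_{j,t}$ and its running total $C_{j,t}$ by
$$h_{j,t}=\pi_{j,t}^{\eta}e^{-C_{j,t-1}/n},\quad Z_t=1+\sum_jh_{j,t},\quad q_{j,t}=\frac{g_th_{j,t}}{Z_t^{1-\eta}},\quad C_{j,t}=C_{j,t-1}+q_{j,t}. \tag{4}$$
Write $q_t=\sum_jq_{j,t}$. Since $Z_t^\eta\le(M+1)^\eta\le2$, we have
$$q_{j,t}\le g_th_{j,t}\le g_t\le 1,\qquad q_t\le2g_t,\qquad g_t\le2(1-\pi_{i,t})\ \text{ for every } i. \tag{5}$$

**Requests.** Learner $(s,a)$ evaluates $\sigma$, $\pi$ and $C$ at its reference $y_s^a$. For this learner, in round $t$, provider $j$ is

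- *pending* if $\sigma_{j,t}\ge\max_l\sigma_{l,t}-\frac12$ and $2w^{s,a}_{j,t}>\epsilon_{s+1}$;
- *cleared* if $\pi_{j,t}\ge\frac12$ or $C_{j,t-1}\ge n_s$.

Its *request* $J_t^{s,a}$ is the lowest-numbered provider that is pending, is cleared, and has been requested by this learner fewer than $n_s$ times. If there is none, $J_t^{s,a}=\emptyset$. A request counts toward the cap whether or not it is served.

> **Algorithm 1: TwinUCB$(\psi)$**
>
> Draw the states and references. Then, in each round $t$:
>
> 1. For every stage $s$, compute the scores and (4) at $z_s$, $y_s^1$ and $y_s^2$. Compute all requests.
> 2. Draw a *label* $(s_t,a_t)$, with both entries independent of each other and of everything else. Here $\Pr(s_t=s)=\rho_s$, and $a_t$ equals $1,2,3,4$ with probabilities $\nu,\nu,2\gamma,1-2\nu-2\gamma$.
> 3. Apply the first case that holds, with $\pi$ and $q$ evaluated at stage $s_t$ and state $z_{s_t}$.
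>    - If $s_t=0$, select $j$ with probability $p_j=e^{-\psi_j}/\sum_le^{-\psi_l}$.
>    - If $a_t\in\{1,2\}$ and learner $(s_t,a_t)$ has a request, select the requested provider. This learner alone stores the sample.
>    - If $a_t=3$, select $j$ with probability $q_{j,t}/2+(1-q_t/2)\pi_{j,t}$.
>    - Otherwise, select $j$ with probability $\pi_{j,t}$.

With rank-one updates of the inverse matrices, a round takes $O(SMd^2+S^2M)$ arithmetic operations.

### 4.3 Resampling Procedure

We use the one-shot procedure of [5], written for costs. Fix $\mu\in(0,1)$. Independently for each provider, keep $\tilde b_i=b_i$ with probability $1-\mu$. Otherwise draw $\omega_i$ uniformly from $[0,1]$ and set
$$\tilde b_i=\overline c_i-(\overline c_i-b_i)\,\omega_i^{1/(1-\mu)}.$$
Run the allocation rule on $\tilde\psi_i=\Psi_i(\tilde b_i)$. For each query that $i$ serves, pay $b_i$ if its bid was kept and $b_i+(\overline c_i-b_i)/\mu$ if it was resampled.

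**Theorem 1** (after [5]). If the rule is ex-post monotone, this mechanism is EPIC and EPIR. Suppose also that the rule has expected regret at most $R$ on every input. Then, under truthful bidding:

1. for every cost vector, the expected regret with respect to the true virtual costs is at most $R+\mu T$;
2. the user's expected utility is at least $\mathrm{OPT}-R-\mu T$.

*Proof.* Every payment is at least the bid, which gives EPIR.

Fix a table, $T_0$ and $b_{-i}$. Let $\mathcal N(u)$ be provider $i$'s expected allocation when $\tilde b_i=\overline c_i-u$. This function is nondecreasing. With $\ell=\overline c_i-b_i$, the expected allocation and the expected payment in excess of the bid are
$$\overline{\mathcal N}(\ell)=(1-\mu)\mathcal N(\ell)+\mu\int_0^1\mathcal N\big(\ell\omega^{1/(1-\mu)}\big)\,d\omega,$$
$$\Pi(\ell)=\ell\int_0^1\mathcal N\big(\ell\omega^{1/(1-\mu)}\big)\,d\omega=(1-\mu)\,\ell^\mu\int_0^\ell\mathcal N(u)u^{-\mu}\,du .$$
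The function $\overline{\mathcal N}$ is nondecreasing, and differentiation shows that $\Pi(\ell)=\int_0^\ell\overline{\mathcal N}$. With $\ell^*=\overline c_i-c_i$, the provider's expected utility is $(\ell^*-\ell)\overline{\mathcal N}(\ell)+\Pi(\ell)$. Its loss relative to truthful bidding is
$$\int_\ell^{\ell^*}\big(\overline{\mathcal N}(u)-\overline{\mathcal N}(\ell)\big)\,du\ge0 .$$
This proves EPIC.

Let $\psi$ be the true virtual costs, and let $i_t^*$ be optimal for $\psi$ in round $t$. Since $\tilde\psi\ge\psi$,
$$R_T(\psi)\le R_T(\tilde\psi)+\sum_t\big(\tilde\psi_{i^*_t}-\psi_{i_t^*}\big).$$
Each term of the sum has expectation at most $\mu$, which proves part 1.

Finally, a truthful provider's expected payment is
$$c_i\,\overline{\mathcal N}(\overline c_i-c_i)+\int_{c_i}^{\overline c_i}\overline{\mathcal N}(\overline c_i-u)\,du .$$
By Fubini's theorem, its average over $c_i$ is $\mathbb E[\Psi_i(c_i)\overline{\mathcal N}(\overline c_i-c_i)]$. The user's expected utility therefore equals her expected virtual surplus, and part 2 follows from part 1. ∎

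The exponent $1/(1-\mu)$ is what gives $\Pi'=\overline{\mathcal N}$. The uniform resampling used in [1] gives $\Pi'=\mathcal N$ instead.

We call the mechanism obtained from TwinUCB by this procedure **TwinAuction**.

## 5 TwinAuction: Theoretical Analysis

### 5.1 Monotonicity of TwinUCB

**Theorem 2.** TwinUCB is ex-post monotone on $[0,1]^M$.

Lemmas 1 and 2 bound the direct effect of a bid when all references are held fixed. Lemma 3 compares the exploration requests with this effect. We then account for the dependence of the references on the bid.

For Lemma 1, regard the quantities in (4) as smooth functions of an arbitrary score array $\sigma\in\mathbb R^{M\times T}$. A dot denotes the derivative in a direction $\dot\sigma$. Put
$$V_{j,t}=\sum_{t'\le t}\pi_{j,t'}(1-\pi_{j,t'}),\qquad \beta_{j,t}=1-\prod_{t'\le t}\Big(1-\frac{q_{j,t'}}n\Big)\in\big[1-e^{-C_{j,t}/n},\,1\big].$$

**Lemma 1.**

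(a) If $\|\dot\sigma\|_\infty\le1$, then
$$|\dot\pi_{j,t}|\le2\pi_{j,t}(1-\pi_{j,t}),\qquad |\dot C_{j,t}|\le5Ln\beta_{j,t},\qquad |\dot q_{j,t}|\le10Lq_{j,t}.$$

(b) If $\dot\sigma_{j,t}=\mathbf 1[j=i]$ for all $j,t$, then
$$\dot\pi_{i,t}=\pi_{i,t}(1-\pi_{i,t}),\qquad \dot C_{i,t}\ge\eta^2n\beta_{i,t}-6V_{i,t}.$$

*Proof.* We omit the index $t$ where it is clear. The statements about $\pi$ follow from $\dot\pi_j=\pi_j\sum_{l\ne j}\pi_l(\dot\sigma_j-\dot\sigma_l)$.

Let $D_{j,t}=\dot C_{j,t}/n$ and $\bar h_l=h_l/Z$, so that $\sum_l\bar h_l\le1$. Differentiating (4) gives $\dot q_j/q_j=E_j-D_{j,t-1}$, where
$$E_j=\phi_j+(1-\eta)\sum_l\bar h_lD_{l,t-1},\qquad \phi_j=\frac{\dot g}{g}+\eta\frac{\dot\pi_j}{\pi_j}-\eta(1-\eta)\sum_l\bar h_l\frac{\dot\pi_l}{\pi_l}.$$
Hence
$$D_{j,t}=\Big(1-\frac{q_j}n\Big)D_{j,t-1}+\frac{q_j}nE_j,\qquad \beta_{j,t}=\Big(1-\frac{q_j}n\Big)\beta_{j,t-1}+\frac{q_j}n . \tag{6}$$

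(a) We have $|\dot\pi_j|\le2\pi_j$ and so $|\dot g|\le4g$. Thus $|\phi_j|\le4+4\eta\le5$. Suppose that $|D_{l,t-1}|\le5L\beta_{l,t-1}$ for all $l$, which holds at time $0$. Then $|E_j|\le5+(1-\eta)5L=5L$. By (6), $|D_{j,t}|\le5L\beta_{j,t}$. Also $|\dot q_j/q_j|\le10L$.

(b) Now $\dot\pi_j/\pi_j=\mathbf 1[j=i]-\pi_i\ge-\pi_i$, so $\dot g/g\ge-2\pi_i$. Therefore
$$\phi_j\ge\eta\mathbf 1[j=i]-\eta(1-\eta)\bar h_i-3\pi_i .$$
We prove by induction on $t$ that, for all $j$,
$$D_{j,t}\ge\eta\mathbf 1[j=i]-\eta+\eta^2\beta_{j,t}-6V_{i,t}/n. \tag{7}$$
This holds at time $0$. If it holds at time $t-1$, then
$$\sum_l\bar h_lD_{l,t-1}\ge\eta\bar h_i-\eta-6V_{i,t-1}/n.$$
The terms in $\bar h_i$ cancel in $E_j$, leaving
$$E_j\ge\eta\mathbf 1[j=i]-\eta+\eta^2-6V_{i,t-1}/n-3\pi_i .$$
By (5), $3q_j\pi_i\le6\pi_i(1-\pi_i)$. Substituting into (6) proves (7) at time $t$. The case $j=i$ is the claim. ∎

For the rest of this subsection, fix the table, a provider $i$, a prefix length $T_0\ge1$, and all labels. Induction over the rounds gives the following fact.

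> **(★)** The requests and stored samples of learner $(s,a)$ are determined by its own reference and the references of earlier stages. They have no further dependence on the states.

Indeed, a learner evaluates everything at its reference, and its request is served exactly when its label is drawn.

Fix also a stage $s\ge1$. Averaging step 3 of Algorithm 1 over $a_t$ gives the stage's selection probabilities
$$P^s_{j,t}=(1-\gamma q_t-\nu m_t)\pi_{j,t}+\gamma q_{j,t}+\nu\sum_{a=1}^2\mathbf 1[J^{s,a}_t=j], \tag{8}$$
where $m_t\le2$ is the number of requests at this stage. With all references held fixed, define the following functions of $z\in\mathbb R^{M+s-1}$:
$$N(z)=\sum_{t\le T_0}P^s_{i,t}(z)\in[0,T],\qquad Q(z)=\frac1{\tau_s}\Big(\tfrac12V_{i,T_0}(z)+\gamma\eta^2n_s\beta_{i,T_0}(z)\Big)\ge0 .$$
By (★), $Q$ does not depend on the two references of stage $s$.

**Lemma 2.** The function $N$ is Lipschitz, uniformly in the references. Almost everywhere,
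$$-\partial_{\psi_i}N\ge Q,\qquad |\partial_{\xi_k}N|\le Q\quad(k<s).$$

*Proof.* By (★), the requests do not vary with $z$. In any score direction,
$$\dot N=\sum_{t\le T_0}\big[(1-\gamma q_t-\nu m_t)\dot\pi_{i,t}-\gamma\dot q_t\pi_{i,t}\big]+\gamma\dot C_{i,T_0}.$$
The coefficient of $\dot\pi_{i,t}$ lies in $[1-4\gamma,1]$. If $\|\dot\sigma\|_\infty\le1$, then Lemma 1(a) and (5) give
$$\gamma|\dot q_t|\pi_{i,t}\le20\gamma Lg_t\pi_{i,t}\le0.4\,\pi_{i,t}(1-\pi_{i,t}).$$
Write $V=V_{i,T_0}$ and $\beta=\beta_{i,T_0}$. It follows that
$$|\dot N|\le2.4V+5L\gamma n_s\beta\le5L^3\tau_sQ. \tag{9}$$
In the direction of Lemma 1(b),
$$\dot N\ge(0.6-10\gamma)V+\gamma\eta^2n_s\beta\ge\tau_sQ. \tag{10}$$

With the references fixed, $U^s$ does not depend on $\psi$. Lowering $\psi_i$ therefore moves the scores in the direction of Lemma 1(b) at speed $1/\tau_s$, and (10) gives the first inequality.

The update (3) is $1$-Lipschitz in the previous value of $U$, and its two clipped terms at stage $k$ differ by at most $\epsilon_k$. So each $U^s_{j,t}$ is Lipschitz in $\xi_k$ with constant $\epsilon_k/W_k=1/(5L^3)$. Now (9) gives the second inequality. It also gives the uniform Lipschitz bound, because $V\le T$ and $\beta\le1$. ∎

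By (8), we can write $N=N_0+\nu(X^1+X^2)$, where
$$X^a(z)=\sum_{t\le T_0:\ J^{s,a}_t\ne\emptyset}\big(\mathbf 1[J^{s,a}_t=i]-\pi_{i,t}(z)\big).$$
Of these three terms, only $X^a$ depends on $y_s^a$.

**Lemma 3.** If $\|y_s^a-z\|_\infty\le LH_s$, then every stage-$s$ score differs by at most $\eta/10$ between $y_s^a$ and $z$, and
$$|X^a(z)|\le300L^3\tau_sQ(z).$$

*Proof.* By the Lipschitz bounds on $U^s$ just obtained, the scores differ by at most
$$\frac{LH_s}{\tau_s}\Big(1+\frac S{5L^3}\Big)\le\frac\eta{10}.$$
We divide the requests into three kinds. Quantities without an argument are evaluated at $z$.

*A request for $j\ne i$.* Provider $j$ is pending, so its score at $z$ is within $1$ of the maximum. Hence $1-\pi_{i,t}\ge\pi_{j,t}\ge\pi_{i,t}/e$, which implies $1-\pi_{i,t}\ge1/4$. The term has absolute value $\pi_{i,t}\le4\pi_{i,t}(1-\pi_{i,t})$.

*A request for $i$ with $\pi_{i,t}(y_s^a)\ge1/2$.* Then $\pi_{i,t}\ge1/4$, and the term is $1-\pi_{i,t}\le4\pi_{i,t}(1-\pi_{i,t})$.

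*Any other request for $i$.* Then $C_{i,t-1}(y_s^a)\ge n_s$. Integrating Lemma 1(a) along the segment between the two score arrays gives
$$C_{i,t-1}(z)\ge n_s-5Ln_s\eta/10=n_s/2.$$
So $\beta_{i,T_0}\ge1-e^{-1/2}\ge1/3$ whenever such a request occurs. There are at most $n_s$ of them, and they contribute at most $3n_s\beta_{i,T_0}$.

In total, $|X^a|\le4V_{i,T_0}+3n_s\beta_{i,T_0}\le300L^3\tau_sQ$. ∎

*Proof of Theorem 2.* We integrate out the randomness of the stages in the order $s,s-1,\dots,1$.

Let $G_s(z)$ be the expectation of $N(z)$ over $y_s^a=z+\zeta_s^a$ for $a=1,2$, and let $Q_s=Q$. For $k<s$ and $z\in\mathbb R^{M+k-1}$, put
$$G_k(z)=\mathbb E\,G_{k+1}(z,\xi_k),\qquad Q_k(z)=\mathbb E\,Q_{k+1}(z,\xi_k).$$
These expectations are over $\xi_k$ and $y_k^a=z+\zeta_k^a$. The references of stages before $k$ remain fixed parameters of $G_k$ and $Q_k$.

**Claim.** For all values of these parameters and almost every $z$,
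$$-\partial_{\psi_i}G_k\ge(2-\alpha_k)Q_k-\delta_k,\qquad |\partial_{\xi_l}G_k|\le\alpha_kQ_k+\delta_k\quad(l<k), \tag{11}$$
where $\alpha_s=1.12$, $\delta_s=T^2\delta$, and
$$\alpha_k=(1+6\eta)\alpha_{k+1},\qquad \delta_k=(1+6\eta)\delta_{k+1}+2T^2\delta .$$

Let $\partial$ denote the derivative in one coordinate of $z$. The corresponding logarithmic derivative of the density of $y_k^a$ is a random variable $\chi^a$. It equals $1/H_k$ times the sign of that coordinate of $\zeta_k^a$, so it has mean zero.

At each step the integrand is bounded and uniformly Lipschitz, and the Laplace density has an integrable weak derivative. So $G_k$ is again uniformly Lipschitz, and the product rule holds under the integral almost everywhere.

*Base case, $k=s$.* Only $X^a$ depends on $y_s^a$, so
$$\partial G_s=\mathbb E[\partial N]+\nu\sum_a\mathbb E[X^a\chi^a].$$
Use Lemma 3 when the reference is close, and $|X^a|\le T$ otherwise. The last term has absolute value at most
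$$\frac{2\nu}{H_s}\big(300L^3\tau_sQ+T\delta\big)\le0.12\,Q+T^2\delta .$$
Lemma 2 now gives (11).

*Inductive step.* Here
$$\partial G_k=\mathbb E[\partial G_{k+1}]+\sum_a\mathbb E\big[G_{k+1}(z,\xi_k)\chi^a\big]. \tag{12}$$

Suppose that $\xi_k=0$ and that all references of stages $k+1,\dots,s$ are close. By (1), the $\xi_k$-coordinate of each of these references is at most $W_k$. The weight $\lambda_k^1$ then vanishes at all these references and at the state. Consequently, neither these later learners nor $N$ depends on $y_k^1$.

The closeness event depends only on the later noises and fails with probability at most $\delta$. So $G_{k+1}(z,0)$ is the sum of a function that does not depend on $y_k^1$ and a remainder in $[0,T\delta]$. Therefore
$$\big|\mathbb E[G_{k+1}(z,0)\chi^1]\big|\le T\delta/H_k\le T^2\delta .$$
For fixed references, we also have
$$|G_{k+1}(z,\xi_k)-G_{k+1}(z,0)|\le\int_0^{3W_k}|\partial_{\xi_k}G_{k+1}(z,u)|\,du=3W_k\,\mathbb E_{\xi_k}|\partial_{\xi_k}G_{k+1}| .$$
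Since $W_k/H_k=\eta$, the inductive hypothesis and Fubini's theorem give, for almost every $z$,
$$\big|\mathbb E[G_{k+1}(z,\xi_k)\chi^1]\big|\le3\eta\,(\alpha_{k+1}Q_k+\delta_{k+1})+T^2\delta .$$
The same bound holds for $\chi^2$, using the endpoint $3W_k$, near which $\lambda_k^2$ vanishes. Apply the inductive hypothesis to the first term of (12) and add these two bounds. This proves the claim.

By (1), $(1+6\eta)^S\le e^{0.06}$. Hence $\alpha_1<2$ and $\delta_1\le3ST^2\delta$, so
$$\partial_{\psi_i}G_1\le3ST^2\delta\quad\text{almost everywhere.} \tag{13}$$

It remains to average over the labels and stages. The quantity $P^s_{i,t}$ involves only labels from before round $t$. Therefore
$$\mathcal A_i(\psi,T_0)=\rho_0T_0\,p_i+\sum_{s=1}^S\rho_s\,\mathbb E\sum_{t\le T_0}P^s_{i,t}.$$
The labels are independent of the states and references, so the expectation for stage $s$ is the average of its $G_1(\psi)$ over the labels.

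On $[0,1]^M$ we have $p_i\ge1/(eM)$ and $1-p_i\ge1/(1+e)$. Thus $-\partial_{\psi_i}p_i=p_i(1-p_i)\ge1/(11M)$. By (13), (1) and (2),
$$\partial_{\psi_i}\mathcal A_i(\psi,T_0)\le-\frac1{44MT}+3(MT)^{-94}<0$$
almost everywhere. Since $\mathcal A_i$ is Lipschitz in $\psi$, it is decreasing in $\psi_i$ for every $\psi_{-i}$. ∎

### 5.2 Regret Analysis of TwinUCB

We now assume the reward model of Section 3.3.

**Lemma 4.** With probability at least $1-\kappa/2$, the following hold simultaneously:

1. all references are close;
2. $|\hat v^{s,a}_{j,t}-v_{j,t}|\le w^{s,a}_{j,t}$ for all $s,a,j,t$;
3. no learner $(s,a)$ requests any provider $n_s$ times.

*Proof.* Part 1 fails with probability at most $\delta$.

For part 2, condition on the states, references and labels, and on the rewards of all rounds with $s_t<s$. A stage-$s$ learner chooses its requests without using its own rewards. Its stored sets are therefore fixed, and the rewards in them are still independent with the correct means. Write
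$$\hat v_{j,t}-v_{j,t}=\sum_{t'\in\Gamma}(x_t^\top A^{-1}x_{t'})(r_{j,t'}-v_{j,t'})-x_t^\top A^{-1}\theta_j .$$
Let $u^2=x_t^\top A^{-1}x_t$ with $u\ge0$. The squared coefficients in the sum add up to at most $u^2$, and the last term has absolute value at most $u$. By Hoeffding's inequality, the error exceeds $(\sqrt{2L}+1)u\le w_{j,t}$ with probability at most $2e^{-L}$.

For part 3, fix a learner and a provider, and let $m=dL^2/\epsilon_{s+1}^2$. Every stored sample has $x_t^\top A^{-1}x_t>\epsilon_{s+1}^2/(16L)$. Storing it multiplies $\det A$ by $1+x_t^\top A^{-1}x_t$. Since $u\le2\ln(1+u)$ on $[0,1]$,
$$\sum_{t\ \text{stored}}x_t^\top A^{-1}x_t\le2d\ln(1+T)\le dL/50 .$$
So at most $m/3$ samples are ever stored.

Given the past, each request is served with probability $\nu\rho_s$. Pad the sequence of requests with independent trials if it has fewer than $n_s$ terms. The number of successes in the first $n_s$ trials is binomial with mean at least $m$, and reaching the cap requires this number to be at most $m/3$. By the Chernoff bound, this has probability at most $e^{-m/8}\le e^{-L}$.

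The total failure probability is at most $\delta+4SMTe^{-L}+2SMe^{-L}\le\kappa/2$. ∎

Let $\mathcal E$ be the event of Lemma 4. Call round $t$ *unsettled at stage $s$* if some provider is pending for one of the two learners of that stage. The next lemma shows that waiting for credit causes little delay.

**Lemma 5.** On $\mathcal E$, at most $2LMn_s$ rounds are unsettled at stage $s$.

*Proof.* Fix one learner and evaluate all quantities at its reference. It makes a request in at most $Mn_s$ rounds.

Consider a round in which a provider $j$ is pending but no request is made. No cap is reached on $\mathcal E$, so $j$ is not cleared. Writing $\pi_{\max}=\max_l\pi_{l,t}$, we have
$$e^{-1/2}\pi_{\max}\le\pi_{j,t}<1/2,\qquad C_{j,t-1}<n_s .$$
It follows that $h_{j,t}\ge(e^{-1/2}/M)^\eta e^{-1}\ge1/3$.

Moreover, $g_t\ge1-\pi_{\max}\ge1/4$. This is clear if $\pi_{\max}<1/2$. Otherwise $j$ is not the maximizer, and $1-\pi_{\max}\ge\pi_{j,t}\ge e^{-1/2}/2$. Hence
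$$q_t\ge g_t\,\frac{Z_t-1}{Z_t}\ge\frac1{16}.$$

On the other hand, $q_{l,t}\le e^{-C_{l,t-1}/n_s}$ for every $l$ and $t$. Once $C_{l,t}$ reaches $n_s\ln T$, each further increment is at most $1/T$. So $C_{l,T}\le n_s\ln T+2$, and there are at most $16M(n_s\ln T+2)$ rounds of the kind considered.

Together with the request rounds, this gives at most $Mn_s(33+16\ln T)\le LMn_s$ rounds for each of the two learners. ∎

Let $k(t)$ be the first stage at which round $t$ is unsettled, or $S$ if there is none. Define the score deficit at the true state by
$$\bar\sigma^s_{j,t}=\max_l\sigma^s_{l,t}(z_s)-\sigma^s_{j,t}(z_s).$$

**Lemma 6.** On $\mathcal E$, for all $j$, $t$ and $1\le s\le S$,
$$\Delta_{j,t}\le2\tau_s\bar\sigma^s_{j,t}+\epsilon_s+\epsilon_{k(t)},\qquad \sum_jP^s_{j,t}\,\bar\sigma^s_{j,t}\le L .$$

*Proof.* We omit $t$ and evaluate $U$ at the true state. By (3) and Lemma 4, $U_j^s$ is nonincreasing in $s$ and is always at least $v_j$. We show by induction that
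$$U^s_j-v_j\le\max\{\epsilon_s,\Delta_j/2\}\qquad\text{for all } j \text{ and } s\le k(t). \tag{14}$$
This holds for $s=1$ because $\epsilon_1=2$.

Suppose it holds for some $s<k(t)$. If $\Delta_j\ge2\epsilon_s$, the bound for $j$ carries over to $s+1$ because $U_j^s$ does not increase. So let $\Delta_j<2\epsilon_s$. By (14),
$$\max_l(U_l^s-\psi_l)\le\max_l(v_l-\psi_l)+\epsilon_s,$$
and hence $\tau_s\bar\sigma_j^s\le3\epsilon_s$. By Lemma 3, the deficit of $j$ at either reference is at most $3\epsilon_s/\tau_s+\eta/5\le1/2$.

No provider is pending at stage $s$, so $2w_j^{s,a}\le\epsilon_{s+1}$ for both learners. Both arguments of the maximum in (3) are then at most $v_j+\epsilon_{s+1}$. This proves (14) for $s+1$.

Since $U^s_l\ge v_l$ for all $l$, we have $\Delta_j\le\tau_s\bar\sigma_j^s+(U^s_j-v_j)$. Applying (14) at stage $\min\{s,k(t)\}$ gives the first assertion.

For the second, note that $\pi_j\le e^{-\bar\sigma_j}$ and $q_j\le e^{-\eta\bar\sigma_j}$. Concavity of the logarithm and $\sum_jq_j\le2$ give
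$$\sum_j\pi_j\bar\sigma_j\le\ln M,\qquad \gamma\sum_jq_j\bar\sigma_j\le\gamma L\sum_jq_j\ln\frac1{q_j}\le\frac{2\ln M+1}{100}.$$
A requested provider has deficit at most $1$ by Lemma 3, so the requests contribute at most $2\nu$ to the sum. By (8), the total is at most $L$. ∎

**Theorem 3.** For every $\psi\in[0,1]^M$ and every fixed context sequence, with probability at least $1-\kappa$, TwinUCB has regret
$$R_T(\psi)=O\Big(\sqrt{MdT}\,\ln^{11}(MT/\kappa)\Big).$$
The implied constant is absolute.

*Proof.* Let $\bar R_t$ be the conditional expectation of $\Delta_{I_t,t}$ given the states, the references and the history before round $t$. Then
$$\bar R_t\le3\rho_0+\sum_{s=1}^S\rho_s\sum_jP^s_{j,t}\Delta_{j,t}.$$
On $\mathcal E$, Lemmas 5 and 6 give
$$\sum_t\bar R_t\le1+T\sum_{s=1}^S\rho_s(2L\tau_s+\epsilon_s)+T\epsilon_S+\sum_{s=1}^{S-1}2LMn_s\epsilon_s .$$
We have $\tau_s=100L^6\epsilon_s$, $\rho_s\epsilon_s\le\epsilon_*$ and $\epsilon_S\le\epsilon_*$. For $s<S$, the definitions also give $n_s\epsilon_s=O(dL^{11}/\epsilon_*)$. Therefore
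$$\sum_t\bar R_t=O\Big(SL^7T\epsilon_*+\frac{SL^{12}Md}{\epsilon_*}\Big)=O\big(L^{11}\sqrt{MdT}\big).$$
By the Azuma–Hoeffding inequality, $R_T(\psi)\le\sum_t\bar R_t+3\sqrt{LT}$ except with probability $e^{-2L}\le\kappa/2$. ∎

We include the standard lower-bound argument [11] to show that it applies under our normalization.

**Proposition 2.** Let $T\ge Md^2$ and let all $M$ virtual costs be equal. Every selection algorithm has expected regret at least $\sqrt{MdT}/23$ on some instance.

*Proof.* Let $m=\lfloor T/d\rfloor$ and $\varepsilon=\frac14\sqrt{M/m}$. In block $k\in[d]$, present the $k$-th basis vector for $m$ rounds. Present the zero vector in any remaining rounds. Choose $j_1,\dots,j_d$ independently and uniformly from $[M]$, set $\theta_{j,k}=\varepsilon\mathbf 1[j=j_k]$, and use rewards in $\{-1,1\}$. Since $m\ge Md$, we have $\|\theta_j\|_2\le1$.

Fix a block $k$ and the choices for the other blocks. Let $N_j$ count the selections of $j$ in this block. Write $\mathbb E_j$ for expectation when $j_k=j$, and $\mathbb E_0$ for expectation when all means in the block are zero. The relative entropy of the second law with respect to the first is at most $\varepsilon^2\mathbb E_0N_j$. Pinsker's and Jensen's inequalities give
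$$\frac1M\sum_j\mathbb E_jN_j\le\frac mM+m\varepsilon\sqrt{\frac m{2M}}\le\frac{3m}4 .$$
Summing over blocks, the average regret is at least $dm\varepsilon/4=d\sqrt{Mm}/16\ge\sqrt{MdT}/23$. ∎

Theorems 1, 2 and 3 together give our main result.

**Corollary 1.** Run TwinAuction with $\kappa=1/T$ and $\mu=\min\{1/2,\sqrt{Md/T}\}$. The mechanism is EPIC and EPIR. Under truthful bidding, its expected regret is
$$O\big(\sqrt{MdT}\,\ln^{11}(MT)\big)$$
for every cost vector, and the user's expected utility is within the same amount of $\mathrm{OPT}$. For $T\ge Md^2$, this regret is minimax optimal up to the logarithmic factor.

## 6 Conclusion

In reverse auctions with linear contextual rewards, exact ex-post truthfulness is compatible with the optimal polynomial dependence on the number of providers, the dimension and the horizon. Random interpolation between two learners controls the effect of bids on the estimates, and credit offsets their effect on exploration.

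**Future Work.** Our constants and logarithmic factors are too large for practical use, and we do not know whether truthfulness forces any logarithmic loss. A resampled provider can be paid on the order of $\sqrt{T/(Md)}$ per query, so the trade-off between payment size and regret in this model also deserves study. Our analysis does not cover costs that vary with the query, or contexts chosen in response to earlier selections.
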